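# An Almost Linear Time Algorithm for the NPMLE for Bivariate Interval Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric maximum likelihood estimator (NPMLE) for bivariate interval censored data is usually computed by listing the maximal intersections of the $n$ observation rectangles and then optimizing their masses. The list alone has length of order $n^2$. We show that the entire computation can be done in almost linear time. Suppose that the inspection times are separated and continuously distributed, and that the possible observation rectangles have probabilities bounded away from zero. Then, with probability tending to one, our SlackMap algorithm maximizes the log likelihood to within $\varepsilon$ in time $n^{1+\gamma}\,\mathrm{polylog}(1/\varepsilon)$, for any fixed $\gamma>0$. No smoothness of the underlying distribution is needed. The proof rests on a new bound for the set on which a weighted height map is close to its maximum. We also show that for arbitrary rectangles the problem is as hard as sparse linear feasibility.

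**Key words**: Anti-concentration; Computational Geometry; Current Status Data; Height Map; Maximal Intersection.

## 1. INTRODUCTION

Let $(X,Y)$ be a pair of event times with distribution $F_0$. Independently of $(X,Y)$, a subject is inspected for the first event at times $T_1<\dots<T_K$ and for the second at times $U_1<\dots<U_{K'}$. The numbers $K,K'\ge1$ may be random, and $K=K'=1$ gives current status data. The inspection times cut the plane into *cells*, and we record the cell $R$ that contains $(X,Y)$. Given $n$ independent observation rectangles $R_1,\dots,R_n$, an NPMLE $\hat F_n$ maximizes
$$l_n(F)=\sum_{i=1}^n\log F(R_i)$$
over all distributions on the plane. We identify distributions with measures.

The standard computation has two steps. The *reduction step* finds the maximal intersections, that is, the minimal nonempty intersections of observation rectangles. These carry all the mass of $\hat F_n$. The *optimization step* determines their masses.

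Reduction algorithms were given by Betensky and Finkelstein (1999), Gentleman and Vandal (2001), Song (2001) and Bogaerts and Lesaffre (2004). Maathuis (2005) lowered the time to $O(n^2)$ by finding the local maxima of the *height map* $\sum_i1_{R_i}$. Methods for the optimization step include support reduction (Groeneboom, Jongbloed and Wellner 2008), constrained Newton iterations (Wang 2008) and improved EM algorithms (Yu 2010). Groeneboom (2013) identified this step as the bottleneck. He found about $5\cdot10^5$ maximal intersections at $n=5000$, and replaced the NPMLE by a sieve estimator in his simulations.

General purpose methods, such as that of Criado, Martínez-Rubio and Pokutta (2022), read the incidence matrix of rectangles and maximal intersections. Geometric packing programs can be solved without writing down such a matrix (Chekuri, Har-Peled and Quanrud 2020), but at a cost polynomial in the inverse accuracy. Recent guarantees for other NPMLEs concern smooth mixture models (Polyanskiy and Sellke 2025; Zhang 2026). We know of no earlier subquadratic bound for maximizing $l_n$, even to within an additive constant.

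In this paper we carry out both steps in almost linear time. We assume that for some $c>0$:

- **(C1)** All inspection times lie in $(0,1)$, and consecutive inspection times for the same event differ by at least $c$.
- **(C2)** For every Borel set $B\subset(0,1)^2$, the expected number of *inspection pairs* $(T_j,U_l)$ in $B$ lies between $c|B|$ and $|B|/c$.
- **(C3)** Almost surely, every cell has $F_0$-probability at least $c$.

For current status data, this says that $(T_1,U_1)$ has a density bounded above and below on the unit square, and that $F_0$ has mass beyond each corner of the square. Wu and Zhang (2012) use conditions of this type.

**Theorem 1.** *Assume (C1)–(C3) and fix $\gamma\in(0,1]$. With probability $1-O(1/n)$ the data are such that, for every $\varepsilon\in(0,1/2)$, the SlackMap algorithm returns a distribution $F$ with*
$$l_n(F)\ge l_n(\hat F_n)-\varepsilon,\qquad \sum_{i=1}^n\big(F(R_i)-\hat F_n(R_i)\big)^2\le2\varepsilon .$$
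*Its expected running time is $O(n^{1+\gamma}\log^A(1/\varepsilon))$, and $F$ has $O(n^{1/3+\gamma}\log^A(1/\varepsilon))$ atoms. Here $A$ is an absolute constant.*

The expectation is over the internal randomization of the algorithm. Time counts operations on real numbers, including logarithms, square roots and integer parts. The algorithm does not need to know $c$ or $F_0$.

Under the same conditions the expected number of maximal intersections is of order $n^2$ (Section 3.4). So we compute the NPMLE faster than any reduction algorithm can write its output. In Section 4 we show that a bound like that of Theorem 1 for arbitrary rectangles would give an almost linear algorithm for sparse linear feasibility.

The idea is as follows. The weighted height map $\sum_i1_{R_i}/\hat F_n(R_i)$ is at most $n$, with equality on the support of $\hat F_n$. We maintain an approximation to the slack in this inequality, and resolve the likelihood finely only where the slack is small. Our main probabilistic result, Proposition 6, implies that about $n^{1/3}$ dyadic rectangles suffice for this, at any accuracy. The reduced problem is solved in time cubic in this number, and $(n^{1/3})^3=n$.

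Several tools are borrowed. The discrepancy argument in Lemma 3 is that of Beck (1981). Part (b) of that lemma is a version of the known global rate (Gao and Wellner 2013). Families of dyadic rectangles of equal area are familiar from Talagrand (1994), and the coin argument in Lemma 5 is in the style of Erdős (1945).

The result is asymptotic, its logarithmic factors are large, and we have not implemented the algorithm. Condition (C2) excludes common inspection times for the two events. Condition (C3) excludes the exponential simulation model of Maathuis (2005), unless its inspection times are restricted to a compact subinterval of $(0,\infty)$.

## 2. SLACKMAP ALGORITHM

Throughout, $n$ is large and $C$ denotes a constant. The letter $L$ denotes a power of $\log n$. Both may depend on $c$ and $\gamma$, and may change at each occurrence. The notation $\tilde O$ hides a fixed power of $\log(n/\varepsilon)$, and *w.h.p.* means with probability $1-O(1/n)$. Let $\Lambda$ be the largest power of two not exceeding $n^{\gamma/16}$, and put
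$$\eta=\Lambda^{-1/4},\qquad \delta=1/\log n,\qquad \kappa=4/\delta^2 .$$

### 2.1 Dyadic rectangles

Let $N=2^J$ be the smallest power of two with $N\ge n^4$. Let $\mathcal Z=\{1/N,2/N,\dots,1\}^2$, and let $\mathcal P$ be the set of probability measures on $\mathcal Z$. By (C1) and (C2), w.h.p. the inspection times on each axis are more than $1/N$ apart from each other and from $0$ and $1$. Every distribution then has the same values on $R_1,\dots,R_n$ as some member of $\mathcal P$, so we optimize over $\mathcal P$. We write
$$\langle\sigma,\beta\rangle=\sum_{z\in\mathcal Z}\sigma(z)\beta(z),\qquad \|h\|^2=\sum_{i=1}^n h(R_i)^2 .$$

A *dyadic rectangle* is a product of two intervals $(j2^{-s},(j+1)2^{-s}]\subset(0,1]$ with $0\le s\le J$. Its *shape* is its pair of side lengths. There are $(J+1)^2$ shapes, and the rectangles of each shape partition the unit square. The *parent* of a dyadic rectangle is obtained by doubling each side of length less than one. Let $3Q$ be the rectangle concentric with $Q$ whose sides are three times as long, and put
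$$v(Q)=1+n|Q|.$$

Split the lattice points in each side of $R_i$ into maximal dyadic intervals and take products. This splits $R_i\cap\mathcal Z$ into a set $\mathcal C_i$ of at most $4J^2$ dyadic rectangles, its *pieces*. Let $\mathcal C=\bigcup_i\mathcal C_i$. By maximality, the parent of a piece of $R_i$ contains an inspection pair of subject $i$. Hence (C2) and Chernoff's bound give, w.h.p.,
$$\#\{i:\ R_i\text{ has a piece contained in }Q\}\le Lv(Q)\quad\text{for all dyadic }Q. \tag{1}$$

We store measures through the masses of their nonempty dyadic rectangles. The mass of any rectangle is then available in time $\tilde O(1)$. Height maps are handled by a standard range searching technique.

**Lemma 1.** *Given a sum $\sum_Qa_Q1_Q$ of $M$ terms with $Q$ dyadic, and $M'$ query rectangles, a minimizing lattice point in each query rectangle can be found in total time $\tilde O(M+M')$.*

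*Proof.* Split the $x$-range of each query into dyadic intervals. These intervals, the $x$-sides of the terms, and their ancestors form a tree with $\tilde O(M+M')$ nodes. For a node $I$, let $g_I(y)$ be the minimum over $x\in I$ of the sum of the terms whose $x$-side lies in $I$. It is obtained by taking the minimum of the functions of the two halves of $I$ and adding the terms with $x$-side $I$. Its jumps occur at $y$-endpoints of terms whose $x$-side lies in $I$. So all the $g_I$, with minimizers, are computed from the bottom up in time $\tilde O(M+M')$.

Now traverse the tree depth first. Keep the terms of the strict ancestors of the current node in a segment tree over $y$ that supports interval addition and interval minimum. At node $I$, add $g_I$, answer the queries of $I$, and subtract $g_I$ again. ∎

### 2.2 Reducing the problem

We use two losses. One is $\rho_2(p)=-\log p$. The other, $\rho_1$, equals $\rho_2$ for $p\ge\delta/2$, and equals its second order Taylor polynomial at $\delta/2$ for smaller $p$. Thus $0\le\rho_1\le\rho_2$ and $1\le\rho_1''\le\kappa$ on $[0,1]$. For the loss $\rho$ in use, put
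$$f(\alpha)=\sum_i\rho(\alpha(R_i)),\qquad e(\alpha)=f(\alpha)-f(\alpha^*),$$
where $\alpha^*$ minimizes $f$ over $\mathcal P$. Since $\rho''\ge1$,
$$\|\alpha-\alpha^*\|^2\le2e(\alpha)\quad\text{for all }\alpha\in\mathcal P. \tag{2}$$

The algorithm works in rounds. Its state consists of $\alpha\in\mathcal P$, a number $G>0$, and a *slack map* $\sigma:\mathcal Z\to[0,\infty)$. The slack map is stored as a constant plus a linear combination of the $1_Q$, $Q\in\mathcal C$. We will show that the state always satisfies
$$e(\alpha)\le G,\qquad \langle\sigma,\beta\rangle\le40\kappa\,(e(\beta)+G)\quad\text{for all }\beta\in\mathcal P. \tag{3}$$
Thus distributions with high likelihood put little mass where $\sigma$ is large.

Write $p_i=\alpha(R_i)$ and $\sigma_Q=\min_{Q\cap\mathcal Z}\sigma$. The set of *exceptional* observations is $\mathcal E=\emptyset$ if $\rho=\rho_1$, and $\mathcal E=\{i:p_i<\delta\}$ if $\rho=\rho_2$. For $Q\in\mathcal C$, fix a dyadic rectangle $Q^\uparrow\supset Q$ of area $\min(\Lambda|Q|,1)$. We *retain* $Q$ if at least one of the following holds:

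- **(R1)** $\sigma_Q^2\le\Lambda v(Q)$;
- **(R2)** $v(Q^\uparrow)\,\alpha(3Q^\uparrow)^2\ge1$;
- **(R3)** $Q$ is a piece of an exceptional observation.

Let $\mathcal A$ be the set of retained pieces. By Lemma 1 it is found in time $\tilde O(n)$.

The next iterate will have the form $\mu=(\alpha+\beta)/2$ with $\beta\in\mathcal P$. For such $\mu$, put
$$\Delta_i=\mu(R_i)-p_i,\qquad \tilde\Delta_i=\sum_{Q\in\mathcal C_i\cap\mathcal A}(\mu-\alpha)(Q),$$
and define the *reduced objective*
$$q(\mu)=\sum_{i\in\mathcal E}\{\rho(p_i+\Delta_i)-\rho(p_i)\}+\sum_{i\notin\mathcal E}\{\rho'(p_i)\Delta_i+\kappa\tilde\Delta_i^2\}.$$
Its linear part is exact, while its curvature involves only retained pieces. Its gradient is the following function on $\mathcal Z$:
$$\nabla q(\mu)=\sum_{i\in\mathcal E}\rho'(\mu(R_i))1_{R_i}+\sum_{i\notin\mathcal E}\Big\{\rho'(p_i)1_{R_i}+2\kappa\tilde\Delta_i\sum_{Q\in\mathcal C_i\cap\mathcal A}1_Q\Big\}. \tag{4}$$
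A round finds $\beta'\in\mathcal P$ such that
$$\alpha'=\tfrac12(\alpha+\beta'),\qquad \sigma'=\nabla q(\alpha')-\min_{\mathcal Z}\nabla q(\alpha')\qquad\text{satisfy}\qquad\langle\sigma',\beta'\rangle\le\eta G. \tag{5}$$
It returns $\alpha'$, $\sigma'$ and $G'=(1-1/(32\kappa))G$.

### 2.3 Solving the reduced problem

We use the cutting plane method of Lee, Sidford and Wong (2015, Theorem 31). Suppose that an oracle answers each queried point of a unit box in $\mathbb R^d$ with a half-space that has this point on its boundary or excludes it. The method stops after an expected $O(d\log(d/\omega))$ queries and $O(d^3\log^{O(1)}(d/\omega))$ further operations. At that time, the part of the box that lies in all returned half-spaces contains no ball of radius $\omega$. By restarting, we may assume that the successful run makes $O(d\log(d/\omega))$ queries.

To maximize a concave function $g$ with $|g|\le B$ over a cube or a standard simplex, we answer with a facet outside the domain and with a supergradient cut inside it. A zero supergradient ends the search. Shrink the domain by a factor $\omega$ towards a maximizer. On the shrunken copy $g\ge\max g-2\omega B$, and the copy contains a ball of radius $\omega/d^{O(1)}$. If we run the method with this radius, some point of the copy is cut off by a supergradient. Hence some queried value is at least $\max g-2\omega B$. The same conclusion holds for every concave function bounded by $B$ that has the same values and supergradients at the queried points.

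**Lemma 2.** *Let $k=|\mathcal A|+|\mathcal E|+1$. If $\min_ip_i\ge\exp(-\log^4n)$ and $G\ge\varepsilon$, then a measure $\beta'$ with $\tilde O(k)$ atoms that satisfies (5) can be found in expected time $\tilde O(n+k^3)$.*

*Proof.* The sum $\sum_{i\notin\mathcal E}\tilde\Delta_i^2$ is a quadratic form in the numbers $(\beta-\alpha)(Q)$, $Q\in\mathcal A$. Its matrix is formed in time $\tilde O(n+k^2)$ and factored as $V^TV$ in time $O(k^3)$. Up to a constant, we can therefore write
$$q=\langle\chi,\beta\rangle+\sum_{j=1}^d\psi_j((W\beta)_j),\qquad \chi=\tfrac12\sum_{i\notin\mathcal E}\rho'(p_i)1_{R_i},\qquad d\le k.$$
Each $\psi_j$ is a convex quadratic or has the form $t\mapsto-\log((p_i+t)/2)$. By (R3), $W\beta$ is a linear function of the masses $\beta(Q)$, $Q\in\mathcal A$.

The sides of the retained pieces form a grid with $O(k^2)$ boxes, and the column of $W$ indexed by $z$ depends only on the box containing $z$. So it suffices to keep one minimizer of $\chi$ in each box. Lemma 1 finds these candidates. Using two-dimensional prefix sums, $W^T\lambda$ can be evaluated at all candidates in time $\tilde O(k^2)$.

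Choose intervals $I_j$ that contain the range of $(W\beta)_j$, taking $[0,1]$ for the logarithmic terms. By the minimax theorem, $\min q$ is the maximum over the box $\prod_j\psi_j'(I_j)$ of
$$g(\lambda)=\min_z(\chi+W^T\lambda)(z)-\sum_j\psi_j^*(\lambda_j),$$
where $\psi_j^*$ is the convex conjugate. A number $B$ with $\log B\le L$ bounds $|g|$, $|q|$ and the second derivative of $q$ along segments of $\mathcal P$.

Rescale the box to a cube and maximize $g$ as above. Each query costs $\tilde O(k^2)$ and uses one minimizing point $z$. Let $S$ be the set of these $\tilde O(k)$ points. Restricting the minimum in $g$ to $S$ changes neither the values nor the supergradients at the queries. By duality, the minimum of $q$ over measures $\beta$ on $S$ is therefore at most $\min q+2\omega B$. (Lee, Sidford and Wong recover primal solutions in a similar way.) A second run, on the simplex of measures on $S$, gives a $\beta'$ that is optimal up to $\tau=4\omega B$.

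Finally, move a fraction $\sqrt\tau$ of the mass of $\beta'$ to a zero of $\sigma'$. This cannot lower $q$ by more than $\tau$, so $\langle\sigma',\beta'\rangle\le(2+B)\sqrt\tau$. Thus (5) holds for a choice of $\omega$ with $\log(1/\omega)=\tilde O(1)$. ∎

### 2.4 Combining the rounds

Let $2^s$ be the smallest power of two that is at least $\log n$. We start from the uniform measure on the points with both coordinates in $\{1/N\}\cup\{j2^{-s}:1\le j\le2^s\}$. By (C1), it gives mass at least $\log^{-3}n$ to every $R_i$.

The *first stage* uses $\rho_1$ and starts with $G=n^2$. It keeps $\sigma\equiv n^{1/3}$, discarding $\sigma'$, and runs until $G\le n^{1/3}$.

The *second stage* uses $\rho_2$ and starts with $G=\Lambda n^{1/3}$ and $\sigma\equiv n^{1/3}$. It replaces $\sigma$ by $\sigma'$ after each round, and runs until $G\le\varepsilon$. Pseudo code is given in the Appendix.

## 3. EVALUATION OF THE ALGORITHM

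We have to show that few pieces are retained, and that the other pieces do not matter. All probabilistic statements below hold uniformly, so they apply to the data dependent iterates.

### 3.1 Uniform estimates

**Lemma 3.** *W.h.p. the following hold for all $\alpha\in\mathcal P$.*

*(a) If $\beta\in\mathcal P\cup\{F_0\}$ and $h=\alpha-\beta$, then $n\,E\,h(R)^2\le C\|h\|^2+L$, where $R$ is an independent observation rectangle.*

*(b) For either loss, $\|\alpha-F_0\|^2\le4e(\alpha)+Ln^{1/3}$.*

*Proof.* The theorem of Beck and Fiala (1981) states that if each element lies in at most $t$ sets of a family, then any real vector can be rounded, entrywise up or down, so that the sum over each set changes by at most $t$. Apply it to a multiple $M\alpha$ and the dyadic rectangles, with $t=(J+1)^2$, and normalize the result. For $M\ge2t$, the error on any rectangle is at most $L/M$. So for each $a\in(0,1]$ there is a fixed net $\mathcal N_a\subset\mathcal P$, with $\log|\mathcal N_a|\le L/a$, that approximates every member of $\mathcal P$ to within $a$ on all rectangles.

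(a) For $a=2^{-j}\ge1/n$, use $\mathcal N_{a/8}$ to approximate $h$ to within $a/4$ by some $h'$. A binomial variable with mean $u$ is below $u/2-t$ with probability at most $\exp(-t)$. Apply this to the number of $i$ with $|h'(R_i)|\ge3a/4$, and take a union bound. W.h.p., for all $h$ and $a$,
$$\tfrac n2P(|h(R)|\ge a)\le\#\{i:|h(R_i)|\ge a/2\}+L/a .$$
Multiply by $a^2$ and sum over $a$.

(b) Let $Z(h)=\sum_ih(R_i)/F_0(R_i)$. If $h$ has total mass zero, the terms have mean zero, and by (C3) they are bounded by $|h(R_i)|/c$. Approximate $\alpha$ by $\alpha_j\in\mathcal N_{a_j}$, where $a_j=2^{-j}n^{-1/3}$, stopping when $a_j\le1/n$. The last remainder contributes at most $1/c$ to $Z$. By Hoeffding's inequality and a union bound, w.h.p. all links satisfy
$$|Z(\alpha_{j+1}-\alpha_j)|\le L(na_j)^{1/2}\le Ln^{1/3}.$$
By Bernstein's inequality and a union bound, w.h.p.
$$Z(\alpha_0-F_0)\le L\big\{n^{1/3}\cdot nE(\alpha_0-F_0)(R)^2\big\}^{1/2}+Ln^{1/3}.$$
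By (a), $nE(\alpha_0-F_0)(R)^2\le C\|\alpha-F_0\|^2+Ln^{1/3}$. Hence $Z(\alpha-F_0)\le\frac14\|\alpha-F_0\|^2+Ln^{1/3}$. Since $\rho''\ge1$ and $F_0(R_i)\ge c\ge\delta$,
$$e(\alpha)\ge f(\alpha)-f(F_0)\ge\tfrac12\|\alpha-F_0\|^2-Z(\alpha-F_0).$$
This proves (b). ∎

The next lemma shows that the data detect a concentration of mass that is present in $\beta$ but absent from $\alpha$.

**Lemma 4.** *W.h.p., for all $\alpha,\beta\in\mathcal P$,*
$$\sum_{P\text{ dyadic}}n|P|\,\big(\beta(P)-\alpha(3P)\big)_+^2\le L\big(\|\beta-\alpha\|^2+1\big).$$

*Proof.* Let $H$ be the distribution function of $h=\beta-\alpha$. Take $(x,y)$ in the lower left ninth of $3P$, and consider the rectangle with this lower left corner and with sides twice those of $P$. It contains $P$ and lies in $3P$. So its $h$-measure, a signed sum of four values of $H$, is at least $\beta(P)-\alpha(3P)$. Averaging over $(x,y)$ gives
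$$|P|\,(\beta(P)-\alpha(3P))_+^2\le4\int_{3P}H^2 .$$
The sum over all $P$ of one shape is at most
$$36\int_{[-1,2]^2}H^2=36\int_0^1\!\!\int_0^1\{H(x,y)^2+H(x,1)^2+H(1,y)^2\}\,dx\,dy .$$
At an inspection pair $(x,y)$, each of these three values of $H$ is a sum of $h$-measures of cells. By (C3) there are at most $1/c$ cells, and each is observed with probability at least $c$. By (C2) the integral is therefore at most $C\,E\,h(R)^2$. Now apply Lemma 3(a). ∎

### 3.2 Near-maxima of the height map

Consider the height map with the true weights,
$$D=\sum_{i=1}^n1_{R_i}/F_0(R_i).$$
We show that $D$ cannot often come close to a fixed barrier without crossing it.

**Lemma 5.** *On an extension of the probability space there is an event $\mathcal G$, holding w.h.p., with the following property. Fix a shape of area $\ell/n$ with $\ell\ge\Lambda$, and a function $b:\mathcal Z\to(-\infty,\infty]$. Put $s=(\ell/\Lambda)^{1/2}$, and call a rectangle close if it contains a point $z$ with $D(z)\ge b(z)-5s$. Then, for all $t\ge1$,*
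$$P\big(\mathcal G,\ D\le b\text{ on }\mathcal Z,\text{ at least }t\text{ rectangles of the shape are close}\big)\le\exp(L-t/L).$$

*Proof.* Fix a power of two $w\in(c/8,c/4]$, and divide the unit square into *blocks* of side $2w$. Refining the shape does not decrease the number of close rectangles. So it suffices to treat shapes with sides at most $w$ and area at least $w^2\ell/n$. For every such shape, every block and every integer $u\ge1$, we claim that
$$P\left(\begin{array}{c}\mathcal G,\ D\le b,\text{ and the block has at least }t\text{ close}\\ \text{rectangles that lie in at most }u\text{ rows}\end{array}\right)\le8n^{Cu}(2/3)^{t/4}. \tag{6}$$
By symmetry, the same bound then holds with columns in place of rows.

*Step 1: coins.* Divide the rectangles of the shape into four classes, according to their position in their parent. Some class contains at least $t/4$ of the close rectangles. By symmetry we treat the upper right class. Number its members in the block as $P_{jl}$, by column $j$ and row $l$. Let $P'_{jl}$ be the lower left quarter of the parent of $P_{jl}$.

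Consider a subject with an inspection pair $(T,U)$ in some $P'_{jl}$. By (C1), these are its only inspection times in the ranges of the block. Let $R^-$ and $R^+$ be its cells to the upper left and upper right of $(T,U)$. If the observed rectangle $R$ is one of these two, declare the subject a *coin* with probability $c/F_0(R)$, using auxiliary randomness. Given its inspection times, the subject is then a coin with probability $2c$, and a coin is equally likely to show $R^-$ or $R^+$.

By (C2) and Chernoff's bound, w.h.p. each $P'_{jl}$ has at least $c^2n|P'_{jl}|$ coins. Let $\mathcal G$ be the event that this holds for all shapes with sides at most $w$ and area at least $w^2\Lambda/n$, for all blocks and classes, and for both orientations. We use separate auxiliary randomness for each of these choices. The event $\mathcal G$ does not depend on $b$.

For the choice at hand, condition on the inspection times, on the set of coins, and on the rectangles of all other subjects. Assume that each $P'_{jl}$ has the stated number of coins. The indicators $\xi_i$ that coin $i$ shows $R_i^+$ are independent and fair. On the block, coin $i$ contributes to $D$ a fixed function plus
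$$\xi_i\Big\{d_i1_{\{x>T,\,y>U\}}-\frac{1_{\{y>U\}}}{F_0(R_i^-)}\Big\},\qquad d_i=\frac1{F_0(R_i^+)}+\frac1{F_0(R_i^-)}\ge2 .$$
Let $S_{jl}$ be the sum of $\xi_id_i$ over the coins of $P'_{jl}$. These sums are independent. For a fixed function $D_0$,
$$D(z)=D_0(z)+\sum_{j'\le j,\ l'\le l}S_{j'l'}-Y_l\qquad\text{for }z\in P_{jl}, \tag{7}$$
where $Y_l\in[0,n/c]$ is random but depends only on the row.

*Step 2: one rectangle.* We show that each $S=S_{jl}$ satisfies
$$P(x-6s\le S\le x)\le2P(S>x)+n^{-2}\quad\text{for all }x. \tag{8}$$
The sum involves $M\ge c^2w^2\Lambda s^2$ coins. Given that $a$ of them show $R^+$, they form a uniformly distributed $a$-subset. Adding $r=\lceil6s\rceil$ further coins at random gives a uniformly distributed $(a+r)$-subset, and increases $S$ by more than $6s$. Hence
$$P\big(S\ge x-6s\mid\textstyle\sum\xi_i=a\big)\le P\big(S>x\mid\sum\xi_i=a+r\big).$$
For $|a-M/2|\le(2M\log n)^{1/2}$ we have $\binom Ma\le2\binom M{a+r}$, because $r^2\log n/M\le C\log n/\Lambda\to0$. The other values of $a$ have total probability at most $n^{-2}$. Summing over $a$ gives (8).

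*Step 3: many rectangles.* Fix a set of at most $u$ rows, and a candidate $y_l$ for $\lfloor Y_l\rfloor$ in each of them. There are at most $n^{Cu}$ choices. For the rectangles in these rows, define
$$M_{jl}=\max_{P_{jl}\cap\mathcal Z}(D_0-b)+\sum_{j'\le j,\ l'\le l}S_{j'l'}-y_l-1 .$$
Suppose that the candidates are correct. By (7), $D\le b$ implies $M_{jl}\le0$, and a close rectangle has $M_{jl}\ge-6s$.

Give $P_{jl}$ the factor $0$ if $M_{jl}>0$, the factor $3/2$ if $-6s\le M_{jl}\le0$, and the factor $1$ otherwise. Reveal all the $S_{jl}$ in lexicographic order. By (8), each factor has conditional mean at most $1+n^{-2}$. There are at most $n$ factors, so their product has mean at most $2$. On the event of interest, the product is at least $(3/2)^{t/4}$. Markov's inequality and a union bound over the choices and the four classes prove (6).

*Step 4: removing the restriction on rows.* If there are $t$ close rectangles, some block contains at least $4w^2t$ of them. If these lie in at most $u$ rows, we apply (6). Otherwise, the block contains more than $u$ close rectangles of the same height and of width $w$. Those lie in only two columns. By the column version of (6), this has probability at most $8n^{2C}(2/3)^{u/4}$. Taking $u=\lceil t/(C'\log n)\rceil$ with $C'$ large proves the lemma. ∎

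We now pass to barriers that depend on the data. The near-maxima at one scale give a short description of the barrier at the next finer scale, and this makes a union bound possible.

**Proposition 6.** *W.h.p. the following holds for all $r\ge1$. Let $\sigma=-D+\sum_Qa_Q1_Q$ be nonnegative on $\mathcal Z$, where $Q$ ranges over the dyadic rectangles and*
$$\max_Q|a_Q|\le\exp(\log^4n),\qquad\sum_Q\min\{1,a_Q^2/v(Q)\}\le r .$$
*Then at most $L\Lambda^4r$ pieces $Q\in\mathcal C$ satisfy $\sigma_Q^2\le\Lambda v(Q)$.*

*Proof.* Call a dyadic rectangle $Q$ *touched* if $n|Q|\ge\Lambda$ and $\sigma_Q^2\le n|Q|/\Lambda$. Let $t(\ell)$ be the number of touched rectangles with $n|Q|\ge\ell$.

Fix a shape of area $\ell/n$ with $\ell\ge\Lambda$, and put $s=(\ell/\Lambda)^{1/2}$. Call $Q$ *large* if $n|Q|\ge\Lambda\ell$. Let $\mathcal B$ consist of the large touched rectangles, together with the rectangles that are not large and have $|a_Q|>s/(J+1)^2$. The latter have $v(Q)\le2\Lambda^2s^2$. Hence
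$$|\mathcal B|\le t(\Lambda\ell)+L\Lambda^2r .$$

Let $\Omega$ be the set of $z\in\mathcal Z$ such that every large rectangle containing $z$ belongs to $\mathcal B$. It contains every $z$ with $\sigma(z)\le s$. Round each $a_Q$ to the nearest multiple $\tilde a_Q$ of $(J+1)^{-2}$, and define
$$b=2s+\sum_{Q\in\mathcal B}\tilde a_Q1_Q\ \text{ on }\Omega,\qquad b=\infty\ \text{ elsewhere}.$$
On $\Omega$, the omitted terms contribute at most $s$ and the rounding errors at most $1\le s$. So $b-4s\le\sigma+D\le b$ on $\Omega$. It follows that $D\le b$ everywhere, and that every touched rectangle of our shape is close in the sense of Lemma 5.

The function $b$ is determined by the shape, by $\mathcal B$ and by the rounded coefficients. For $|\mathcal B|=j$, it thus belongs to a fixed family of at most $\exp(Lj)$ functions. Take a union bound in Lemma 5 over these families, over $j$ and over the shapes. W.h.p., for all $\sigma$, each shape has at most $L(|\mathcal B|+1)$ touched rectangles. Summing over shapes gives
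$$t(\ell)\le L\{t(\Lambda\ell)+\Lambda^2r\}\quad\text{for all }\ell\ge\Lambda .$$
Since $t(\ell)=0$ for $\ell>n$, we can iterate this $O(1/\gamma)$ times to obtain $t(\Lambda)\le L\Lambda^2r$.

Now let $Q\in\mathcal C$ satisfy $\sigma_Q^2\le\Lambda v(Q)$. At most $L\Lambda^2$ dyadic rectangles have $\Lambda^2v(Q)>n$. In all other cases there is a dyadic $P\supset Q$ with
$$\Lambda^2v(Q)\le n|P|<2\Lambda^2v(Q),$$
and $P$ is touched. Each $P$ arises from at most $L\Lambda^2$ pieces. For pieces with $n|Q|\ge1$, this follows from $|Q|\ge|P|/(4\Lambda^2)$. For the others, it follows from (1), since then $v(P)\le5\Lambda^2$. ∎

### 3.3 Progress in one round

From now on we work on the event on which the conclusions of Sections 2.1, 3.1 and 3.2 hold. The remaining arguments are deterministic.

**Lemma 7.** *Suppose that (3) holds. Then every $\mu=(\alpha+\beta)/2$ with $\beta\in\mathcal P$ satisfies*
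$$\sum_i(\Delta_i-\tilde\Delta_i)^2\le\eta\,(e(\mu)+G).$$

*Proof.* For $\nu\in\mathcal P$, let $\Psi(\nu)=\sum_{Q\in\mathcal C\setminus\mathcal A}v(Q)\nu(Q)^2$. We claim that
$$\Psi(\nu)\le L\Lambda^{-1/2}\big(\langle\sigma,\nu\rangle+\|\nu-\alpha\|^2\big). \tag{9}$$

First consider the terms with $v(Q)\nu(Q)^2\le4$. Since (R1) fails, each is at most
$$2v(Q)^{1/2}\nu(Q)\le2\Lambda^{-1/2}\sigma_Q\nu(Q).$$
Their sum is at most $L\Lambda^{-1/2}\langle\sigma,\nu\rangle$.

Next let $v(Q)\nu(Q)^2>4$, and put $P=Q^\uparrow$. Since (R2) fails, $P$ is not the unit square, so $|P|=\Lambda|Q|$. Since $v(Q)>4$, we have $v(Q)\le2n|P|/\Lambda$. Moreover,
$$\nu(P)\ge\nu(Q)>2v(P)^{-1/2}>2\alpha(3P).$$
The sum of $\nu(Q)^2$ over all dyadic $Q\subset P$ is at most $L\nu(P)^2$. By Lemma 4, the terms of this second kind therefore sum to at most $L\Lambda^{-1}(\|\nu-\alpha\|^2+1)$. If there is any such term, then $\langle\sigma,\nu\rangle\ge\sigma_Q\nu(Q)>1$, which absorbs the additive constant. This proves (9).

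By (2) and (3),
$$\|\nu-\alpha\|^2\le4(e(\nu)+G). \tag{10}$$
So (3) and (9) give $\Psi(\nu)\le L\Lambda^{-1/2}(e(\nu)+G)$. Finally, the Cauchy–Schwarz inequality and (1) give $\sum_i(\Delta_i-\tilde\Delta_i)^2\le L(\Psi(\mu)+\Psi(\alpha))$. The lemma follows because $L\Lambda^{-1/2}\le\eta$ for large $n$. ∎

**Lemma 8.** *If $(\alpha,G,\sigma)$ satisfies (3), then so does $(\alpha',G',\sigma')$.*

*Proof.* Let $\mu=(\alpha+\beta)/2$. For $i\notin\mathcal E$ we have $0\le\rho''\le\kappa$ between $p_i$ and $\mu(R_i)$. Together with Lemma 7, this gives
$$q(\mu)\ge e(\mu)-e(\alpha)-\kappa\eta\,(e(\mu)+G), \tag{11}$$
$$q(\mu)\le e(\mu)-e(\alpha)+2\kappa\|\mu-\alpha\|^2+2\kappa\eta\,(e(\mu)+G). \tag{12}$$
By convexity of $q$ and (5),
$$q(\mu)\ge q(\alpha')+\tfrac12\langle\sigma',\beta\rangle-\eta G. \tag{13}$$

Take $\mu=\alpha+\theta(\alpha^*-\alpha)$ with $\theta=1/(8\kappa)$. Then $e(\mu)\le(1-\theta)e(\alpha)$ and $\|\mu-\alpha\|^2\le2\theta^2e(\alpha)$. By (12) and (13),
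$$q(\alpha')\le-\frac{e(\alpha)}{16\kappa}+5\kappa\eta G .$$
Applying (11) to $\alpha'$ gives
$$(1-\kappa\eta)\,e(\alpha')\le\Big(1-\frac1{16\kappa}\Big)G+6\kappa\eta G .$$
Since $\kappa^2\eta\to0$, it follows that $e(\alpha')\le G'$.

Now let $\beta$ be arbitrary. By (11), $q(\alpha')\ge-2G$. By (10), (12) and convexity of $e$,
$$q(\mu)\le10\kappa(e(\mu)+G)\le15\kappa(e(\beta)+G).$$
So (13) gives $\langle\sigma',\beta\rangle\le36\kappa(e(\beta)+G)\le40\kappa(e(\beta)+G')$. ∎

### 3.4 Time complexity

*Proof of Theorem 1.* The constant map $\sigma\equiv n^{1/3}$ satisfies the second part of (3) whenever $G\ge n^{1/3}$. Initially $e(\alpha)\le n^2$. By Lemma 8, (3) holds throughout the first stage. This stage takes $O(\log^3n)$ rounds and ends with $e(\alpha)\le n^{1/3}$.

A round decreases each $p_i$ by at most a factor two. So at the end of the first stage, $p_i\ge\exp(-C\log^3n)$. By Lemma 3(b) and (C3), at most $Ln^{1/3}$ of the $p_i$ are below $\delta$. Changing the loss to $\rho_2$ therefore increases $f(\alpha)$ by at most $Ln^{1/3}$, and it does not decrease $\min f$. Hence (3) holds at the start of the second stage. By Lemma 8 it holds until the end. This gives the accuracy of the log likelihood, and (2) gives the accuracy of the fitted probabilities. The total number of rounds is $O(\kappa\log(n/\varepsilon))$.

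The bound $p_i\ge\exp(-C\log^3n)$ persists. Indeed, either the algorithm stops or $G\le1/(8n^2)$ within $O(\log^3n)$ rounds. The optimality condition $\sum_i1_{R_i}/\alpha^*(R_i)\le n$ implies $\alpha^*(R_i)\ge1/n$. So from then on, (2) gives $p_i\ge1/(2n)$.

It remains to count the retained pieces.

*Rule (R3).* In the second stage $G\le\Lambda n^{1/3}$. So Lemma 3(b) gives
$$\|\alpha-F_0\|^2\le L\Lambda n^{1/3},\qquad|\mathcal E|\le L\Lambda n^{1/3}. \tag{14}$$
This rule therefore retains at most $L\Lambda n^{1/3}$ pieces.

*Rule (R2).* Within one shape, $\sum_P\alpha(3P)\le9$. The number of $P$ of that shape with $v(P)\alpha(3P)^2\ge1$ is thus at most $\min\{9v(P)^{1/2},1/|P|\}\le Cn^{1/3}$. Each $P$ equals $Q^\uparrow$ for at most $L\Lambda$ pieces $Q$. So this rule retains at most $L\Lambda n^{1/3}$ pieces.

*Rule (R1).* If $\sigma\equiv n^{1/3}$, the rule requires $v(Q)\ge n^{2/3}/\Lambda$, and it retains at most $L\Lambda n^{1/3}$ pieces. Otherwise, the slack map is the output $\sigma'$ of a round of the second stage. In the notation of that round, (4) gives $\sigma'=-D+\sum_Qa_Q1_Q$ with $|a_Q|\le\exp(\log^4n)$. Apart from the unit square and the pieces of exceptional observations, the coefficients are
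$$a_Q=\sum_{i:\,Q\in\mathcal C_i}\Big\{\frac1{F_0(R_i)}-\frac1{p_i}+2\kappa\tilde\Delta_i1_{\{Q\in\mathcal A\}}\Big\},$$
where $\tilde\Delta_i$ is evaluated at $\alpha'$. By Lemma 7 and (10), $\sum_i\tilde\Delta_i^2\le CG$. By the Cauchy–Schwarz inequality, (1) and (14), these coefficients satisfy
$$\sum_Qa_Q^2/v(Q)\le L\big(\|\alpha-F_0\|^2+G\big)\le L\Lambda n^{1/3}.$$
The number of other coefficients is at most $1+4J^2|\mathcal E|$. So Proposition 6 applies with $r=L\Lambda n^{1/3}$, and the rule retains at most $L\Lambda^5n^{1/3}$ pieces.

Thus $k\le L\Lambda^5n^{1/3}$ in every round. By Lemma 2, a round takes expected time $\tilde O(L\Lambda^{15}n)$ and adds $\tilde O(L\Lambda^5n^{1/3})$ atoms. Since $\Lambda\le n^{\gamma/16}$, the theorem follows. ∎

For comparison, we verify that the usual reduction step takes quadratic time in our model. Consider a square of side $1/n$ inside $[1/4,3/4]^2$, with lower side at height $y_0$. Suppose that a subject has an inspection pair $(T,U)$ with $T$ in the left half of the $x$-range of the square and $U\in(y_0-c/2,y_0-c/4)$, and that we observe the cell to the upper right of this pair. This has probability at least $c^3/(8n)$. By (C1), the observed rectangle then covers exactly the part of the square to the right of $T$.

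The same argument applies to the other three sides. Using four disjoint quarters of the sample, we find rectangles of all four kinds with probability bounded away from zero. Their intersection is a nonempty subset of the square, so the square contains a maximal intersection. There are order $n^2$ disjoint squares. Hence the expected number of maximal intersections is of order $n^2$.

## 4. ARBITRARY OBSERVATION RECTANGLES

Theorem 1 relies on the randomness of the data. Without it, the geometry of rectangles does not make the optimization step easy.

A *unit system* is a system of equations in nonnegative variables, each stating that a sum of two or three distinct variables equals one. Its size is the total number of terms. The relation $x+y=z$ in $[0,1]$ can be written as $z+z'=1$, $x+y+z'=1$. By repeated doubling, unit systems therefore encode linear systems with integer coefficients in bounded nonnegative variables. For reductions of this kind from linear programming, see Itai (1978) and Ding, Kyng and Zhang (2022).

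**Theorem 2.** *From a feasible unit system of size $M$, one can construct $O(M)$ observation rectangles in time $O(M)$ with the following properties. The set of mass vectors that maximize the likelihood is affinely isomorphic to the solution set of the system. Moreover, if $l_n(F)\ge l_n(\hat F_n)-\varepsilon$ with $\varepsilon\le1/10$, then the masses of $F$ at specified points, after rescaling, satisfy every equation up to $O(M\sqrt\varepsilon)$.*

*Proof.* Replace a variable with $t$ occurrences by $x_1,\bar x_1,\dots,x_t,\bar x_t$. Add the equations $x_j+\bar x_j=1$ and $\bar x_j+x_{j+1}=1$, with indices modulo $t$, and use $x_j$ in the $j$th occurrence. For each original equation, add the equivalent equation in the barred variables, whose right side is $1$ or $2$. Now every variable occurs in exactly three equations, counting repetitions. Number the variables and equations from $1$.

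We use closed segments as rectangles. The canonical transformation of Maathuis (2005) turns them into proper rectangles with the same intersections. Each segment $S$ receives a weight $\omega_S$ and a target $b_S$.

Equation $j$ is a horizontal segment at height $2j+2$ that spans the whole construction. It has weight $1$, and its target is its right side. Variable $k$ is the point $(4k,0)$. Assign its three equations to the abscissas $x=4k-1,4k,4k+1$. If equation $j$ is assigned to $x$, draw the path
$$(4k,0)\to(x,1_{\{x=4k\}})\to(x,2)\to(x,2j+1)\to(x,2j+2).$$
Its four segments have weights $1,2,1,2$ and target $1$.

The weighted height map $H=\sum_S\omega_S1_S$ equals $3$ at the vertices of the paths. It is at most $2$ elsewhere, because only segments of weight $1$ cross. Let $\nu$ be a measure on the vertices with $\nu(S)=b_S$ for all $S$. Along each path its masses are $u,1-u,u,1-u,u$ for some $u$. Hence such measures correspond affinely and bijectively to the solutions of the system.

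Observe each segment $S$ exactly $\omega_Sb_S$ times, so that $n=\sum_S\omega_Sb_S$. The measures just described have total mass $n/3$. For any distribution $F$, put $\nu=nF/3$ and $u_S=\nu(S)/b_S$. Then
$$\sum_S\omega_Sb_S\log\frac{3b_S}n-l_n(F)=\sum_S\omega_Sb_S(u_S-1-\log u_S)+\int(3-H)\,d\nu .$$
The right side is nonnegative, and it vanishes exactly for the measures described above. This proves the first claim.

If the right side is at most $\varepsilon$, then $\nu$ has mass at most $\varepsilon$ off the vertices, and $|u_S-1|\le C\sqrt\varepsilon$ for all $S$. Adding these errors along the paths and the cycles of copies proves the second claim. ∎

An algorithm with the running time of Theorem 1 for all sets of rectangles would thus solve sparse linear feasibility problems to high accuracy in almost linear time. Theorem 2 also shows that the mixture non-uniqueness of Gentleman and Vandal (2002) can be as complicated as the solution set of an arbitrary unit system.

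## APPENDIX: PSEUDO CODE

**Algorithm 1: Round**$(\rho,\alpha,G,\sigma)$

1. Compute $p_1,\dots,p_n$ and the exceptional set $\mathcal E$.
2. Compute $\sigma_Q$ for all $Q\in\mathcal C$ (Lemma 1).
3. Let $\mathcal A$ be the set of pieces that satisfy (R1), (R2) or (R3).
4. Find a minimizer of $\chi$ in each box of the grid formed by $\mathcal A$ (Lemma 1).
5. Find $\beta'$ on these points that satisfies (5) (Lemma 2).
6. Return $\alpha'$, $G'$ and $\sigma'$.

**Algorithm 2: SlackMap**$(R_1,\dots,R_n,\gamma,\varepsilon)$

1. Split the observation rectangles into pieces.
2. Let $\alpha$ be the starting measure of Section 2.4, and set $G:=n^2$.
3. While $G>n^{1/3}$, update $\alpha$ and $G$ by Round$(\rho_1,\alpha,G,n^{1/3})$.
4. Set $G:=\Lambda n^{1/3}$ and $\sigma:\equiv n^{1/3}$.
5. While $G>\varepsilon$, update $\alpha$, $G$ and $\sigma$ by Round$(\rho_2,\alpha,G,\sigma)$.
6. Return $\alpha$.
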